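# Edge-local hybrid coupling of heterogeneous oscillators: a topological obstruction and the exact critical gain on every connected graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strong the coupling must be to synchronize phase oscillators uniformly and globally on an arbitrary connected graph. The natural frequencies vary arbitrarily in an interval of length $\Delta$. Each edge measures its own phase mismatch with a small error, exchanges no messages, and applies an action of magnitude at most $\kappa$, computed by any deterministic causal rule. We prove that synchronization to every prescribed accuracy is possible if and only if $\kappa>\max\{\kappa_{\rm cut},\Delta/2\}$, where $\kappa_{\rm cut}$ is the sparsest-cut bound. The term $\Delta/2$ is the threshold of a single pair of oscillators, so no network, however dense, does better than one pair. It comes from a topological obstruction that memory and logic cannot remove, which we establish for decentralized control systems on compact manifolds. Above the threshold, finite automata designed for the given graph suffice, from any initial state and without a common time origin. Randomization lowers the threshold to $\kappa_{\rm cut}$, but under mean-field scaling and at a fixed noise level it needs exponential time. Finally, sign coupling with hysteresis and large generic gains gives exact prescribed finite-time stability on every connected graph.

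## 1 Introduction

A central question on coupled oscillators is how much coupling is needed to overcome a given spread of natural frequencies [1]. For the all-to-all Kuramoto model with gain $K/n$ per edge, and frequencies in an interval of length $\Delta$, the condition $K>\Delta$ guarantees a locally stable phase-locked state [2]. The gain required of each edge therefore vanishes as the network grows.

Such results do not give *uniform global* synchronization, meaning convergence from all initial phases within a common time. Continuous feedback cannot provide this property, for topological reasons [3]. Reshaped couplings give almost global convergence for identical oscillators [4], and memoryless discontinuous feedback is sensitive to measurement noise [5]. The standard remedy is hybrid feedback [6].

Mariano, Bertollo, Postoyan and Zaccarian [7] apply this remedy to leaderless heterogeneous oscillators. They place a hysteresis mechanism on each edge of a tree and obtain uniform global practical synchronization, or finite-time synchronization with a discontinuous coupling and a large gain. They show that their rule fails on a triangle and leave graphs with cycles open. Acyclic graphs are also assumed in hybrid attitude and pose synchronization, from [8] to the recent [9].

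In this work we characterize what *all* deterministic rules with the architecture of [7] can achieve, on all connected graphs. In this architecture each edge sees its own phase mismatch and acts on its two end nodes. For worst-case time-varying frequencies and small measurement errors, the critical gain is exactly

$$
\kappa^\star=\max\Big\{\kappa_{\rm cut},\frac{\Delta}{2}\Big\},\qquad 
\kappa_{\rm cut}:=\Delta\max_{\emptyset\ne S\subsetneq\mathcal V}\frac{|S|\,|S^c|}{n\,|\partial S|}. \tag{1}
$$

The first term is the gain needed to *maintain* synchrony. The second is an additional requirement for *reaching* it from everywhere. It is inactive on trees, whereas on the complete graph it exceeds the first by a factor $n/2$. Thus no deterministic hybrid modification of the pairwise coupling makes a large mean-field Kuramoto network synchronize uniformly and globally against such perturbations.

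The reason is the following. Hybrid feedback overcomes topology by making a discrete decision. When several controllers must take that decision, arbitrarily small private measurement errors can make them switch one at a time. If the disturbance can mask one controller, the closed loop then behaves like a continuous system. This remains true even if every controller measures the entire state.

Several ingredients have precedents.

- Cut conditions for decentralized flow control in Euclidean space appear in [10]. Coraggio, DeLellis and di Bernardo [11] bound the gain of sign coupling by the *minimum density* $\delta_{\mathcal G}$, and $\kappa_{\rm cut}=\Delta/(2\delta_{\mathcal G})$. Lemma 2 below is a variant of their estimate.
- Our obstruction is inspired by indistinguishability and topological arguments in distributed computing [12, 13, 14], including the impossibility of approximate agreement on cycles (see [15]). Those results concern faulty processes or links. Here every controller works correctly and all may share a clock.
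- Signalling through the plant is a classical idea in decentralized control [16, 17]. We need a zero-error form of it that works down to the exact threshold.
- The lower bound for randomized rules uses the "answer with the mean" argument known from statistical queries and data privacy [18, 19].

To our knowledge, the obstruction and the threshold (1) are new.

Section 2 fixes the notation and Section 3 the model. Section 4 presents the threshold and the obstruction. Randomized rules and generic gains are treated in Sections 5 and 6, and examples are given in Section 7. The two main technical proofs are in Section 8, and two shorter ones are in the Appendix.

## 2 Preliminaries

**Notation.** Let $\mathbb T:=\mathbb R/2\pi\mathbb Z$, with the arc-length distance. For $\theta\in\mathbb T^n$, $\operatorname{diam}\theta$ is the largest distance between two entries. A *lift* of a point or continuous path in $\mathbb T^n$ is a point or continuous path in $\mathbb R^n$ that projects onto it. The Euclidean norm is $|\cdot|$, the 1-norm is $|\cdot|_1$, and $\mathbf 1$ is the vector of ones. We set $\operatorname{sign}(0):=0$. The set-valued map $\operatorname{Sign}$ agrees with $\operatorname{sign}$, except that $\operatorname{Sign}(0):=[-1,1]$. Terminology on hybrid systems follows [6].

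**Background on graph theory.** The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple and connected, with $n\ge2$ nodes, $m$ edges and maximum degree $d$. Its edges are oriented arbitrarily. The column of the incidence matrix $B$ associated with $e=(i,j)$ is $b_e$, with entries $-1$ at $i$ and $+1$ at $j$. For $S\subset\mathcal V$, $\partial S$ is the set of edges between $S$ and its complement $S^c$.

Sums around cycles are signed according to the orientation. If $x\in\mathbb R^m$ is congruent to $B^\top\theta$ modulo $2\pi$, its sum around each cycle lies in $2\pi\mathbb Z$. If all these sums vanish, then $x=B^\top\vartheta$ for a lift $\vartheta$ of $\theta$.

A *bridge* is an edge lying on no cycle. After all bridges are deleted, the connected components that contain an edge are the *2-edge-connected components*. Every cycle lies in one of them, and every cut of such a component has at least two edges.

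## 3 Oscillators with edge-local coupling

### 3.1 Flow dynamics

The phases $\theta\in\mathbb T^n$ obey

$$
\dot\theta=\omega(t)-Bu(t),\qquad \omega(t)\in[\omega_{\rm m},\omega_{\rm M}]^n,\qquad u(t)\in[-\kappa,\kappa]^m. \tag{2}
$$

We write $\Delta:=\omega_{\rm M}-\omega_{\rm m}>0$ and $\omega_{\rm c}:=(\omega_{\rm m}+\omega_{\rm M})/2$. The signal $\omega$ is measurable and otherwise arbitrary, as in the regularized model of [7]. Every mismatch $\theta_j-\theta_i$ moves at speed at most

$$v:=\Delta+2\kappa n .$$

### 3.2 Coupling rules and solutions

An *edge-local rule* for edge $e$ assigns, to each initial state of its memory and each measurement signal $y_e:[0,\infty)\to\mathbb T$, a measurable action $u_e:[0,\infty)\to[-\kappa,\kappa]$. The only requirement is causality: $u_e$ on $[0,t)$ depends on $y_e$ only through its restriction to $[0,t)$.

Rules may be discontinuous and time-varying, may differ between edges, and may be designed with full knowledge of $\mathcal G$. The coupling of [7] has this architecture, since its logic variables serve to compute a hysteretic lift of $\theta_j-\theta_i$. Exchanging messages, or letting one controller command several edges, is outside the architecture.

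An *$\eta$-solution* is a trajectory of (2), from any initial phases and memories, in which each $u_e$ is the response to a signal $y_e$ that stays within distance $\eta$ of $(B^\top\theta)_e$.

**Definition 1.** The network is *synchronizable with gain $\kappa$* if, for each $\varepsilon>0$, there exist edge-local rules, $\eta>0$ and $T\geq 0$ such that every $\eta$-solution satisfies $\operatorname{diam}\theta(t)\le\varepsilon$ for all $t\ge T$. □

The gain is fixed in this definition, so accuracy cannot be obtained by increasing it.

## 4 Critical coupling gain

### 4.1 Synchronization threshold

For $\kappa>\kappa_{\rm cut}$, define

$$
\mu:=\frac{\kappa-\kappa_{\rm cut}}{\sqrt n},\qquad T_0:=\frac{5n^{3/2}}{\mu}=\frac{5n^2}{\kappa-\kappa_{\rm cut}} .
$$

Our main result is proved in Section 4.4.

**Theorem 1.** *The network is synchronizable with gain $\kappa$ if and only if $\kappa>\kappa^\star$, with $\kappa^\star$ in (1). More precisely:*

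*(i) Let $\kappa\le\kappa^\star$. For any rules, any $\eta>0$ and any $T\ge0$, some $\eta$-solution satisfies $\operatorname{diam}\theta(T)\ge2\pi/n^2$. If $\kappa\le\Delta/2$, some $\eta$-solution satisfies $\theta_1(T)-\theta_2(T)=\pi$. Both claims remain true if each edge measures the whole vector $\theta$, with its own error of size at most $\eta$.*

*(ii) Let $\kappa>\kappa^\star$. The rules in Definition 1 can be taken to be finite automata driven by periodic quantized samples. Their initial states and the offsets of their sampling clocks may be arbitrary.*

*(iii) Let $\kappa>\kappa^\star$. If all edges are started together at $t=0$ and measurements are exact, there is an edge-local sliding-mode rule whose Krasovskii solutions all satisfy $\operatorname{diam}\theta(t)=0$ for $t\ge T_0$.* □

### 4.2 A topological obstruction for decentralized control

The bound $\Delta/2$ is an instance of a general fact. Let $M$ be a compact Riemannian manifold without boundary, and consider

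$$
\dot x=f(x)+g(x)\Big(\xi+\sum_{a=1}^N u_a\Big),\qquad \xi\in W,\quad u_a\in U_a . \tag{3}
$$

Here $f$ is a smooth vector field, and $g(x):\mathbb R^D\to T_xM$ is linear and smooth in $x$. The sets $W,U_a\subset\mathbb R^D$ are compact and convex, and $U_a=-U_a\neq\emptyset$.

Controller $a$ is any causal map from signals $y_a:[0,\infty)\to M$ to measurable signals $u_a$. An $\eta$-solution is a trajectory with measurable disturbance $\xi$ in which every $y_a$ stays within distance $\eta$ of $x$.

**Theorem 2.** *Let $k\ge1$ be an integer such that $kU_a\subset W$ for every $a$. For any controllers, any $\eta>0$ and any continuous $\gamma:(\mathbb R/\mathbb Z)^k\to M$, there is a continuous map*

$$H:(\mathbb R/\mathbb Z)^k\times[0,\infty)\to M$$

*such that $H(\cdot,0)=\gamma$ and each $H(s,\cdot)$ is an $\eta$-solution with piecewise constant measurements.* □

The proof is in Section 8.1. The hypothesis does not involve $N$, so the controllers together may be arbitrarily stronger than the disturbance.

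**Corollary 1.** *Let $M$ be connected and of positive dimension, and let $k$ be the least index with $\pi_k(M)\ne0$, so that $k\le\dim M$. If $kU_a\subset W$ for every $a$, then no controllers bring all $\eta$-solutions into a given contractible subset of $M$ at a common time, for any $\eta>0$.* □

**Proof.** There is a map $\gamma:(\mathbb R/\mathbb Z)^k\to M$ that is not null-homotopic. This is clear for $k=1$. For $k\ge2$, compose a degree-one map onto the $k$-sphere with a nontrivial element of $\pi_k(M)$. By the Hurewicz theorem, the result is nonzero on $k$-th homology. Since $H(\cdot,T)$ is homotopic to $\gamma$, its image lies in no contractible set. ∎

For well-posed hybrid controllers, no noise needs to be assumed. Suppose that edge $e$ carries a hybrid system with input $y_e$, state $\zeta_e$ in a compact set, and data satisfying the hybrid basic conditions [6, As. 6.5] jointly in $(\zeta_e,y_e)$. Let its output be $u_e\in K_e(\zeta_e,y_e)\subset[-\kappa,\kappa]$, with $K_e$ outer semicontinuous and nonempty convex valued. Assume that, from every state and for every constant input, it has a solution defined for all ordinary times.

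Close the loop with (2) and $y=B^\top\theta$. The closed loop flows when all edges can flow, and its jumps are those of the individual edges.

**Corollary 2.** *If $\kappa\le\Delta/2$, no compact set on which $\theta_1-\theta_2\ne\pi$ is uniformly globally asymptotically stable for this closed loop.* □

The proof is in the Appendix.

**Remark 1.** Theorem 2 also applies to attitudes $\dot Q_i=Q_i(\xi_i+\sum_{e\ni i}u_{e,i})^\times$ on $SO(3)$, where $|\xi_i|\le\Delta/2$ and edge $e$ chooses its two inputs subject to $|u_{e,i}|\le\kappa$. Take $k=1$ and a loop along which $Q_1^\top Q_2$ is not contractible. The complement of the set of half-turns is contractible. Hence, if $\kappa\le\Delta/2$, for every $T$ there is an $\eta$-solution in which $Q_1(T)^\top Q_2(T)$ is a half-turn. □

### 4.3 A Lyapunov-like function and the cut condition

The next two lemmas identify $\kappa_{\rm cut}$ as the gain needed to maintain synchrony. The first is proved in the Appendix.

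**Lemma 1.** *If $\kappa\le\kappa_{\rm cut}$, then for any causal controllers and any $\eta>0$, some $\eta$-solution satisfies $\operatorname{diam}\theta(t)\ge2\pi/n^2$ for all $t\geq0$.* □

For $\vartheta\in\mathbb R^n$ with mean $\bar\vartheta$, let $R(\vartheta):=|\vartheta-\bar\vartheta\mathbf 1|$. Then

$$
\frac{2}{\sqrt n}R(\vartheta)\le\max_i\vartheta_i-\min_i\vartheta_i\le\min\{2R(\vartheta),\,|B^\top\vartheta|_1\}. \tag{4}
$$

**Lemma 2.** *Let $\kappa>\kappa_{\rm cut}$ and $\rho\ge0$, and let $\vartheta$ be a lift of a trajectory of (2). Then $\dot R\le v\sqrt n$ almost everywhere. Moreover, $\dot R\le-\mu$ at almost every time at which $R>2\kappa m\rho/\mu$ and*

$$
u_e=\kappa\operatorname{sign}\big((B^\top\vartheta)_e\big)\quad\text{for all $e$ with }|(B^\top\vartheta)_e|>\rho. \tag{5}
$$

□

**Proof.** The first claim follows from $|\dot\theta_i-\omega_{\rm c}|\le v$.

Let $\bar\omega$ be the mean of $\omega$. For a nonempty proper set $S$, the sum $\sum_{i\in S}(\omega_i-\bar\omega)$ equals $|S||S^c|/n$ times the difference between the means of $\omega$ on $S$ and on $S^c$. It is therefore at most $\kappa_{\rm cut}|\partial S|$. With $S_\lambda:=\{i:\vartheta_i>\lambda\}$,

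$$
\langle\vartheta-\bar\vartheta\mathbf 1,\omega\rangle=\int_{\mathbb R}\sum_{i\in S_\lambda}(\omega_i-\bar\omega)\,d\lambda\le\kappa_{\rm cut}\int_{\mathbb R}|\partial S_\lambda|\,d\lambda=\kappa_{\rm cut}|B^\top\vartheta|_1 .
$$

By (5), $\langle B^\top\vartheta,u\rangle\ge\kappa|B^\top\vartheta|_1-2\kappa m\rho$. Together with (4), these bounds give $R\dot R\le-2\mu R+2\kappa m\rho$, which proves the second claim. ∎

To use Lemma 2, the edges must select real lifts of their mismatches that sum to zero around every cycle. Coarse knowledge of all the mismatches is enough for this.

**Lemma 3.** *Let $\mathcal H$ be a connected subgraph of $\mathcal G$, and let $w=(w_e)_{e\in\mathcal H}$ have entries in $[-4,4]$. Call a real vector $x$ compatible with $w$ if $|x_e-w_e|\le1/n$ for all $e\in\mathcal H$ and $x$ is congruent modulo $2\pi$ to the mismatches of some phase configuration.*

*There are $q_e(w)\in\{-1,0,1\}$, with $q_e(w)=0$ whenever $w_e=0$, such that for every compatible $x$ the vector $x+2\pi q(w)$ has entries in $[-2\pi,2\pi]$ and sums to zero around every cycle of $\mathcal H$.* □

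**Proof.** If no vector is compatible, set $q=0$. Otherwise, fix a configuration that produces a compatible vector. Cutting the circle in the largest gap between its phases gives a lift $\psi$ with $\max\psi-\min\psi\le2\pi-2\pi/n$. For $e=(i,j)$, let $q_e$ be the integer with

$$|w_e+2\pi q_e-(\psi_j-\psi_i)|\le1/n .$$

Then $|w_e+2\pi q_e|<2\pi$. Hence $|q_e|\le1$, and $q_e=0$ if $w_e=0$.

For any compatible $x$ we have $|x_e+2\pi q_e-(\psi_j-\psi_i)|\le2/n$, which gives the bound on the entries. Each cycle sum is a multiple of $2\pi$ of magnitude at most $2$, so it vanishes. ∎

### 4.4 A coupling rule attaining the threshold

Let $\kappa>\kappa^\star$ and fix an integer

$$
L>\frac{13\,n\,v}{4\kappa-2\Delta}. \tag{6}
$$

The sampling period $h>0$ is chosen below, and we set $\eta:=vh$.

**Sampling.** Each edge samples $y_e$ every $h$ time units. It rounds the sample to a finite subgroup of $\mathbb T$, with rounding error at most $\eta$. Edge $e$ works in *rounds* of $p_e$ samples. Its memory is the list of samples of the current round, so it is a finite automaton.

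The first sample of a round is lifted to $z_e\in[-\pi,\pi)$. Each later sample is lifted to the value nearest to the previous $z_e$, and $z_e$ is held between samples. If $5\eta<\pi$, then throughout the round

$$
|z_e(t)-x_e(t)|\le3\eta \tag{7}
$$

for a continuous lift $x_e$ of $(B^\top\theta)_e$. At sampling instants the error is at most $2\eta$.

**Signalling stage.** At the start of a round, the edge forms its initial *view* $w_e^0$, the multiple of $1/n$ nearest to $z_e$. It then runs passes $l=1,\dots,m$.

Pass $l$ has one slot of duration $Lh$ for each tuple $(\phi_e)_{e\in\mathcal E}$ of functions from the set of possible views $w_e^{l-1}$ to $\{-1,0,1\}$. The tuples are listed in an order common to all edges. In such a slot, edge $e$ applies

$$u_e=\kappa\,\phi_e(w_e^{l-1}).$$

It records the increment of $z_e$ over the slot divided by $Lh$, saturated at $\pm5v$ and rounded to the nearest multiple of $v/L$. The view $w_e^l$ consists of $w_e^{l-1}$ followed by the records of pass $l$.

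By induction, the views range over finite sets that do not depend on $h$. The stage therefore lasts $\tau=Ch$, with $C$ independent of $h$.

**Coupling stage.** The edge computes an integer $q_e$ from $w_e^m$. It then applies $u_e=\kappa\operatorname{sign}(z_e+2\pi q_e)$ until the round ends.

To define $q_e$, consider trajectories of (2) with measurement errors at most $\eta$. Call such a trajectory an *aligned execution* if all edges begin a signalling stage in one interval $[t_0,t_0+h)$. The actions before and after that stage are arbitrary. The following key property is proved in Section 8.2.

**Proposition 1.** *Let $\kappa>\Delta/2$ and $5\eta<\pi$, and let $\mathcal H$ be a 2-edge-connected component. Among aligned executions, the final view $w_e^m$ of any single edge $e\in\mathcal H$ determines the vector $w^0_{\mathcal H}$ of initial views of all edges of $\mathcal H$.* □

An edge $e\in\mathcal H$ whose final view occurs in some aligned execution takes $q_e:=q_e(w^0_{\mathcal H})$ from Lemma 3. For other final views, and on bridges, $q_e:=0$. In all cases,

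$$
w_e^0=0\ \Longrightarrow\ q_e=0. \tag{8}
$$

**Parameters.** Let $R_0:=6\kappa m\eta/\mu$ and $R_1:=R_0+(v\sqrt n+\mu)m\tau$. The quantities $\eta,\tau,R_0,R_1$ are proportional to $h$. Given $\varepsilon>0$, take $h$ so small that

$$
\begin{gathered}
6\eta\le\tfrac1n,\qquad v(\tau+h)\le1,\qquad \tau+h\le \tfrac15T_0,\\
(v\sqrt n+\mu)m\tau\le\mu T_0,\qquad 4R_1+2\eta<\tfrac1{2n},\qquad 2R_1\le\varepsilon .
\end{gathered}\tag{9}
$$

Finally, choose pairwise coprime integers $p_e$ with $p_eh\ge T_0$.

The next lemma shows that one successful round is enough, even if later rounds are not aligned.

**Lemma 4.** *Suppose that all edges begin a round in $[t_0,t_0+h)$. Suppose also that, for this round, $x(t_0)+2\pi q$ has entries in $[-2\pi,2\pi]$ and sums to zero around every cycle. If (8) holds in all later rounds, then $\operatorname{diam}\theta(t)\le\varepsilon$ for all $t\ge t_0+T_0$.* □

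**Proof.** There is a continuous lift $\vartheta$ of $\theta$ with $x+2\pi q=B^\top\vartheta$. At $t_1:=t_0+\tau+h$, the entries of $B^\top\vartheta$ have magnitude at most $2\pi+1<8$. By (4), $R(t_1)\le4n^{3/2}$.

On $[t_1,t_0+T_0)$ all edges are in their coupling stage, so (7) gives (5) with $\rho=3\eta$. This interval has length at least $4n^{3/2}/\mu$. By Lemma 2, it contains a time $t_2$ with $R(t_2)\le R_0$.

Let $t_3\le\infty$ be the first time after $t_2$ at which $R=2R_1$. If edge $e$ begins a round in $[t_2,t_3)$, then $|(B^\top\vartheta)_e|\le4R_1$ at that instant, so $|z_e|<1/(2n)$ by (9). In that round, therefore, $w_e^0=0$, $q_e=0$ and $x_e=(B^\top\vartheta)_e$.

It follows that (5) holds on $[t_2,t_3)$ outside the set $\mathcal N$ of times at which some edge is signalling. Rounds last at least $T_0$, so

$$|\mathcal N\cap[s,t]|\le m\tau\big(1+(t-s)/T_0\big).$$

Given $t\in[t_2,t_3)$, let $s$ be the last time in $[t_2,t]$ with $R(s)\le R_0$. Lemma 2 and (9) give

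$$
R(t)\le R_0-\mu(t-s)+(v\sqrt n+\mu)\,|\mathcal N\cap[s,t]|\le R_1 .
$$

Hence $t_3=\infty$, and $\operatorname{diam}\theta(t)\le2R_1\le\varepsilon$ for all $t\geq t_2$. ∎

**Proof of Theorem 1.** (i) If $\kappa\le\kappa_{\rm cut}$, apply Lemma 1. If $\kappa\le\Delta/2$, write (2) in the form (3), with

$$M=\mathbb T^n,\quad f=\omega_{\rm c}\mathbf 1,\quad g=I,\quad U_e=[-\kappa,\kappa]\,b_e,\quad W=[-\tfrac\Delta2,\tfrac\Delta2]^n .$$

Then $U_e\subset W$. Fix the initial memories. Apply Theorem 2 with $k=1$ and $\gamma(s)=(2\pi s,0,\dots,0)$, using state errors of size $\eta/2$, so that mismatch errors are at most $\eta$. The loop $s\mapsto H_1(s,T)-H_2(s,T)$ has degree one, so it takes the value $\pi$.

(ii) Whatever its initial state, edge $e$ begins rounds at the times $t_e+jp_eh$, $j\ge0$, for some $t_e\in[0,p_eh]$. Let $P:=\prod_ep_e$. By the Chinese remainder theorem, some integer $J\in[P,2P)$ satisfies $J\equiv\lfloor t_e/h\rfloor\pmod{p_e}$ for all $e$. Thus all edges begin a round in $[t_0,t_0+h)$, where $t_0:=Jh$.

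In this round, $|x_e(t_0)-w_e^0|\le3\eta+1/(2n)\le1/n$. By Proposition 1, the edges of each 2-edge-connected component apply Lemma 3 to the same, correct, vector. On bridges, $|x_e(t_0)|\le\pi+3\eta$. The hypotheses of Lemma 4 hold, and we may take $T=2Ph+T_0$.

(iii) Run one signalling stage from $t=0$. Then apply $u_e\in\kappa\operatorname{Sign}(x_e+2\pi q_e)$ forever, which is possible because exact measurements give edge $e$ the continuous lift $x_e$. As above, $x+2\pi q=B^\top\vartheta$ and $R(\tau+h)\le4n^{3/2}$. By Lemma 2 with $\rho=0$, $R$ reaches zero by time $T_0$ and stays there. ∎

**Remark 2.** The construction establishes sharpness and is not meant to be efficient. The number of slots is very large and the tolerated noise is correspondingly small.

If $\kappa>\Delta$, the signalling stage simplifies. Suppose one edge applies $\pm\kappa$ and all others apply zero. Each adjacent edge then sees the velocity $\pm\kappa$, with a known orientation, up to an error $\Delta+O(v/L)$. For large $L$ it reads the sign directly, so the initial views can be flooded in $O(m^2\log n)$ slots. □

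## 5 Randomized coupling rules

A *randomized* edge-local rule also reads random symbols, possibly shared by all edges. Its action is causal and jointly measurable in time, symbols and measurements. Frequencies and measurement errors may depend on the symbols already drawn, but not on future ones.

The proof of Lemma 1 works for each realization, so $\kappa>\kappa_{\rm cut}$ remains necessary. The next result shows that randomization avoids the obstruction, but only slowly when $\kappa\ll\Delta/\sqrt d$.

**Theorem 3.** *(i) Let $\kappa>\kappa_{\rm cut}$ and $\varepsilon>0$. There exist $\eta>0$ and a randomized rule, identical on all edges and started at $t=0$, such that for every $\eta$-solution and every integer $j\ge1$,*

$$
\mathbb P\big(\operatorname{diam}\theta(t)\le\varepsilon\ \text{ for all }t\ge jT_0\big)\ge1-(1-3^{-m})^j .
$$

*(ii) For any $\kappa>0$, any randomized edge-local rules, any $\eta\in(0,1]$ and any $T>0$, there is an $\eta$-solution with*

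$$
\mathbb P\Big(\operatorname{diam}\theta(T)\le\frac\pi2\Big)\le\Big(\frac23\Big)^{n-1}+\frac{16\,nd\kappa T}{\eta}\exp\Big(-\frac{\Delta^2}{8d\kappa^2}\Big). \tag{10}
$$

□

**Proof.** (i) Use the rule of Section 4.4 without the signalling stage, so that $\tau=0$. Choose $h$ satisfying (9) with $T_0/h$ an integer, and let every round last $T_0$.

After the first sample of a round, the edge sets $q_e=0$ if $w_e^0=0$. Otherwise it draws $q_e$ uniformly and independently from $\{-1,0,1\}$. Given the past, the outcome equals the vector $q(w^0)$ of Lemma 3, applied with $\mathcal H=\mathcal G$, with probability at least $3^{-m}$. Lemma 4 then applies.

(ii) Draw $\theta(0)$ uniformly from $\mathbb T^n$, independently of the symbols. Condition on the symbols, and let $\mathbb E$ denote expectation over $\theta(0)$. Set $t_j:=j\eta/(4\kappa d)$.

We construct a path $\varphi$ with $\varphi(0)=0$ that does not depend on $\theta(0)$. On $[t_j,t_{j+1})$, feed edge $e$ the signal $\big(B^\top(\theta(0)+\varphi(t_j))\big)_e$. Call its response $\hat u_e$, and set

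$$\dot\varphi:=\omega_{\rm c}\mathbf 1-B\,\mathbb E\hat u .$$

This recursion uses no future symbols.

Let $Z:=B(\hat u-\mathbb E\hat u)$. The response $\hat u_e(t)$ depends on $\theta(0)$ only through the initial mismatch of $e$, and the initial mismatches of the edges at one node are independent. So $Z_i(t)$ is a sum of at most $d$ independent centered terms, each ranging in an interval of length $2\kappa$. Hoeffding's inequality [20] gives

$$
\mathbb P\big(|Z_i(t)|>\Delta/2\big)\le2\alpha,\qquad \alpha:=\exp\big(-\Delta^2/(8d\kappa^2)\big).
$$

Choose $\omega_i:=\omega_{\rm c}+\operatorname{sat}(Z_i)$, with saturation at $\pm\Delta/2$. With $u=\hat u$, equation (2) yields

$$
\theta(t)=\theta(0)+\varphi(t)+\int_0^t(\operatorname{sat}(Z)-Z)\,ds .
$$

Since $|Z_i|\le2\kappa d$, we have $\mathbb E\int_0^T|\operatorname{sat}(Z_i)-Z_i|\,ds\le4\kappa dT\alpha$. By Markov's inequality, the probability that one of these $n$ integrals reaches $\eta/4$ is at most $16nd\kappa T\alpha/\eta$.

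Until that happens, the signals fed to the edges have errors at most $\eta/2+\eta/2$, so they are admissible. If it does happen, continue with constant frequencies and sufficiently frequent samples of the true mismatches.

If it does not happen, $\operatorname{diam}\theta(T)\le\pi/2$ implies $\operatorname{diam}(\theta(0)+\varphi(T))\le(\pi+1)/2$. The vector $\theta(0)+\varphi(T)$ is uniform, so this has probability at most $((\pi+1)/(2\pi))^{n-1}\le(2/3)^{n-1}$.

Averaging over the symbols gives (10) for a random $\theta(0)$, and hence for some fixed $\theta(0)$. ∎

## 6 Prescribed finite-time stability with generic gains

Item (ii) of Theorem 1 gives practical synchronization, and item (iii) needs a common start. If large gains are acceptable, a small change to the rule of [7] gives its exact stability property on every connected graph.

Fix $\delta\in(0,\pi)$. Edge $e$ keeps a lift $x_e\in[-\pi-\delta,\pi+\delta]$ of its exactly measured mismatch. When $|x_e|=\pi+\delta$, the lift may jump to $x_e-2\pi\operatorname{sign}(x_e)$, and it must do so to avoid leaving the interval. This is the hysteresis mechanism of [7].

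The edge applies $u_e\in\kappa_e\operatorname{Sign}(x_e)$, where the gain $\kappa_e>0$ now depends on the edge. Let

$$
c:=\min\Big\{\Big|\sum_{e\in\partial S}s_e\kappa_e\Big|:\ \emptyset\ne S\subsetneq\mathcal V,\ s_e\in\{-1,1\}\Big\}.
$$

**Proposition 2.** *If $c>n\Delta/4$, the synchronization set $\{x=0\}$ is uniformly globally asymptotically stable. It is reached within the ordinary time*

$$\frac{(\pi+\delta)\sum_e\kappa_e}{c\,(4c/n-\Delta)} .$$

□

**Proof.** Speeds are bounded and $x_e$ moves by at least $2\delta$ between two of its jumps, so jumps satisfy a uniform average dwell time.

The function $V:=\sum_e\kappa_e|x_e|$ decreases at jumps. Along flows, $\dot x_e=0$ almost everywhere on $\{x_e=0\}$. Since $Bu\perp\mathbf 1$, almost everywhere

$$
\dot V=\langle Bu,\omega-Bu\rangle\le-|Bu|\big(|Bu|-\sqrt n\,\Delta/2\big).
$$

Suppose $x\ne0$. Since $|x_e|<2\pi$, the phases are not all equal, so $S:=\{i:\theta_i=\theta_1\}$ is a proper subset. Every $e\in\partial S$ has $x_e\ne0$ and thus $u_e=\pm\kappa_e$. With $\mathbf 1_S$ the indicator vector of $S$,

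$$
c\le|\langle Bu,\mathbf 1_S-\tfrac12\mathbf 1\rangle|\le\tfrac12\sqrt n\,|Bu| .
$$

Therefore $\dot V\le-c(4c/n-\Delta)$ almost everywhere on $\{V>0\}$, which proves both claims. ∎

We have $c>0$ for all gain vectors outside finitely many hyperplanes, including vectors whose entries are arbitrarily close to each other. Multiplying such a vector by a large constant makes the convergence time as small as desired. These gains are not optimal in general: since $c\le\max_e\kappa_e$, the largest one exceeds $n\Delta/4$.

## 7 Illustration

The table lists the gain needed to maintain synchrony and the critical gain (1).

| Graph | $\kappa_{\rm cut}/\Delta$ | $\kappa^\star/\Delta$ |
|---|---|---|
| Path, $n$ even | $n/4$ | $n/4$ |
| Star | $1-1/n$ | $1-1/n$ |
| Ring, $n\ge4$ even | $n/8$ | $n/8$ |
| Triangle | $1/3$ | $1/2$ |
| Complete graph | $1/n$ | $1/2$ |

**Trees.** A leaf gives $\kappa_{\rm cut}\ge\Delta(1-1/n)\geq\Delta/2$, so the obstruction cannot be seen in the setting of [7]. On a path, the sufficient gain derived there for sign coupling has order $n^3\Delta$, while the exact threshold has order $n\Delta$.

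**Sparse expanders.** If $|\partial S|\ge a|S|$ whenever $|S|\le n/2$, then $\kappa^\star\le\Delta\max\{1/a,1/2\}$, independently of $n$. Every spanning tree has an edge with at least $(n-1)/d$ nodes on each side, so it needs a gain above $\Delta(n-1)/(2d)$. For fixed $a$ and $d$, using the cycles saves a factor of order $n$.

**Complete graphs.** Here all the cycles together save less than a factor $2$ over a spanning star. Consider the mean-field scaling $\kappa=K/n$ with $K>\Delta$. Sign coupling maintains synchrony, by Lemma 2. However, no deterministic edge-local rule reaches it uniformly once $n\ge2K/\Delta$. By (10), for $n\geq5$ a randomized rule that succeeds with probability $1/2$ needs

$$
T\ge\frac{\eta}{64\,nK}\exp\Big(\frac{\Delta^2n}{8K^2}\Big).
$$

## 8 Proof of Theorem 2 and Proposition 1

### 8.1 Proof of Theorem 2

We give each controller a measurement that is piecewise constant in the parameter $s$, with discontinuities on a grid of its own. The disturbance then smooths the resulting actions.

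Choose $h>0$ such that every trajectory of (3) moves by at most $\eta/2$ in time $h$, and put $t_j:=jh$. Fix an odd integer $p\ge N$. For $\ell\ge1$, let

$$
\Gamma_a^\ell:=\frac ap+2^{-\ell}\mathbb Z\ \subset\ \mathbb R/\mathbb Z,\qquad a=1,\dots,N .
$$

These grids increase with $\ell$. They are disjoint for different $a$, because $p$ is odd. The grid $\Gamma_a^\ell$ divides the circle into half-open arcs. We call the products of $k$ such arcs *$(a,\ell)$-cells*.

We construct $H$ by induction on $j$, with the following hypothesis:

- $H$ is continuous on $(\mathbb R/\mathbb Z)^k\times[0,t_j]$;
- each $H(s,\cdot)$ is an $\eta$-solution on $[0,t_j)$;
- for some $\ell$, the measurement $y_a(s,\cdot)$ on $[0,t_j)$ depends only on the $(a,\ell)$-cell of $s$, for every $a$.

The hypothesis holds for $j=0$ with $H(\cdot,0)=\gamma$.

*Measurements.* Increase $\ell$ until $H(\cdot,t_j)$ varies by at most $\eta/2$ on each cell. The hypothesis is preserved, since the cells are only refined. Let $c_a(s)$ be the center of the $(a,\ell)$-cell of $s$, and set

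$$
y_a(s,t):=H(c_a(s),t_j),\qquad t\in[t_j,t_{j+1}).
$$

By causality, the response $u_a(s,\cdot)$ is now defined on $[0,t_{j+1})$. It depends only on the $(a,\ell)$-cell of $s$.

*Disturbance.* Take $\rho>0$ with $2\rho<1/(p2^\ell)$. A closed arc of length $2\rho$ then contains at most one point of $\bigcup_a\Gamma_a^\ell$. For $t\in[t_j,t_{j+1})$, let $\bar u_a(s,t)$ be the average of $u_a(\cdot,t)$ over the cube $s+[-\rho,\rho]^k$, and set

$$
\xi(s,t):=\sum_{a=1}^N\big(\bar u_a(s,t)-u_a(s,t)\big).
$$

We claim that $\xi(s,t)\in W$. Let $k_a$ be the number of coordinates $i$ for which $[s_i-\rho,s_i+\rho]$ meets $\Gamma_a^\ell$. Each coordinate counts for at most one controller, so $\sum_ak_a\le k$.

In each of these $k_a$ coordinates, at least half of the arc lies in the same grid arc as $s_i$. In the other coordinates, all of it does. So the $(a,\ell)$-cell of $s$ fills a fraction at least $2^{-k_a}$ of the cube. Since $U_a$ is convex and symmetric,

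$$
\bar u_a(s,t)-u_a(s,t)\in2(1-2^{-k_a})\,U_a\subset k_aU_a\subset\frac{k_a}{k}W .
$$

The set $W$ is convex and contains $0$, so summing over $a$ proves the claim.

*Continuity.* With this disturbance, (3) becomes

$$
\dot x=f(x)+g(x)\sum_a\bar u_a(s,t).
$$

Extend $H(s,\cdot)$ to $[t_j,t_{j+1}]$ by solving this equation. The averages $\bar u_a$ are bounded, measurable in $t$, and Lipschitz in $s$ uniformly in $t$. By Gronwall's inequality, the extension is continuous in $(s,t)$.

Finally, both $y_a(s,t)$ and $H(s,t)$ are within $\eta/2$ of $H(s,t_j)$, so the measurement errors are at most $\eta$. This completes the induction. ∎

### 8.2 Proof of Proposition 1

For $\kappa\le\Delta$, a given neighbor may be unable to read the action of a single edge. We show instead that any difference between two executions must spread to some further edge in each pass.

Consider one slot of an aligned execution, with tuple $(\phi_e)$. Let $I$ be the interval of length $Lh$ that the slot would occupy if all edges had started exactly at $t_0$. Each edge runs the slot with a delay smaller than $h$. Let $\nu_i$ and $\hat\omega_i$ be the averages of $\dot\theta_i$ and $\omega_i$ over $I$.

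The average of $u_e$ over $I$ is within $2\kappa/L$ of $\kappa\sigma_e$, where $\sigma_e:=\phi_e(w_e^{l-1})$. Hence

$$
|\nu_i-\hat\omega_i+\kappa(B\sigma)_i|\le v/L\qquad\text{for all }i. \tag{11}
$$

The two samples used by $e=(i,j)$ are within $3\eta$ of the values of $x_e$ at the endpoints of $I$. The recorded quotient has magnitude at most $v+4v/L$, so the saturation is inactive. Including the rounding,

$$
|\text{record of }e-(\nu_j-\nu_i)|\le\frac{6\eta}{Lh}+\frac v{2L}=\frac{13v}{2L}. \tag{12}
$$

Now take two aligned executions, the second marked by primes, whose initial views differ on some edge of $\mathcal H$. Let $F_l$ be the set of edges of $\mathcal H$ whose views differ after pass $l$. Then $\emptyset\ne F_0\subset F_1\subset\cdots$.

Suppose that $F:=F_{l-1}$ does not contain every edge of $\mathcal H$. We show that $F_l\ne F$. First we select two distinct nodes $a,b$, joined by a path in $\mathcal H-F$, and signs for one or two edges of $F$.

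(a) Suppose that $\mathcal H-F$ is connected. Take any edge of $F$ and call its end nodes $a$ and $b$. Choose its sign so that it accelerates $a$ and decelerates $b$.

(b) Suppose that $\mathcal H-F$ is disconnected. It contains an edge, so it has a component $S$ with at least two nodes. At least two edges of $\mathcal H$ leave $S$, and they belong to $F$. Take two of them.

- If their end nodes in $S$ differ, call these $a$ and $b$. Let the first edge accelerate $a$ and the second decelerate $b$.
- If their end nodes in $S$ coincide, call this node $a$ and let $b$ be any other node of $S$. Let both edges accelerate $a$.

Each selected edge has different views in the two executions. There is therefore a function $\phi_e$ that gives the chosen sign in the first execution and the opposite sign in the second. Set $\phi_e\equiv0$ on all other edges of $\mathcal G$.

This tuple has a slot in pass $l$. In that slot, the term $-\kappa B\sigma$ contributes $2\kappa$ to $\nu_a-\nu_b$, and $-\kappa B\sigma'$ contributes $-2\kappa$ to $\nu_a'-\nu_b'$. By (11),

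$$
(\nu_a-\nu_b)-(\nu'_a-\nu'_b)\ge4\kappa-2\Delta-4v/L .
$$

If $F_l=F$, each edge on the path from $a$ to $b$ in $\mathcal H-F$ has the same record in both executions. Summing (12) along this path, which has at most $n-1$ edges, gives

$$
(\nu_a-\nu_b)-(\nu'_a-\nu'_b)\le13(n-1)v/L .
$$

The two inequalities contradict (6).

Thus $F_l$ grows strictly until it contains every edge of $\mathcal H$, which happens by pass $m$. Consequently, if a single edge of $\mathcal H$ has the same final view in two aligned executions, their initial views agree on all of $\mathcal H$. ∎

## 9 Conclusions

For deterministic edge-local coupling, worst-case frequencies and small measurement errors, the critical gain for uniform global practical synchronization is $\max\{\kappa_{\rm cut},\Delta/2\}$ on every connected graph. Cycles are no obstacle, but density cannot reduce the gain below that of one pair of oscillators. The cause is a topological obstruction that applies to arbitrary causal controllers whenever each of them is weak enough relative to the disturbance.

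Three questions remain open. We do not know the least gain that makes the exact synchronization set uniformly globally asymptotically stable from arbitrary memory states. We also do not know whether gains just above $\Delta/2$ can be handled with polynomially many signalling slots, or whether the exponent in (10) is optimal on complete graphs.

## Appendix

**Proof of Lemma 1.** Let $S$ attain the maximum in (1), and put $A:=|S||S^c|\le n^2/4$. Start from the lift $\vartheta_i=\pi/A$ on $S$ and $\vartheta_i=0$ on $S^c$. Let $Y$ be the mean of $\vartheta$ on $S$ minus its mean on $S^c$.

Feed the controllers sampled and held true values, with a period small enough for the errors to be at most $\eta$. On each sampling interval, $u$ is then determined by the past. Let $\Phi:=\sum_{i\in S}(Bu)_i$, so that $|\Phi|\le\kappa|\partial S|$. Choose

$$\omega_i=\omega_{\rm c}+\frac{n\Phi}{2A}\ \text{ on }S,\qquad \omega_i=\omega_{\rm c}-\frac{n\Phi}{2A}\ \text{ on }S^c .$$

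These frequencies are admissible because $\kappa\le\kappa_{\rm cut}$. They give $\dot Y=0$, so $Y\equiv\pi/A$.

At any time, each $\vartheta_i-\vartheta_1$ is within $\operatorname{diam}\theta$ of $2\pi\mathbb Z$. Hence $Y$ is within $2\operatorname{diam}\theta$ of $(2\pi/A)\mathbb Z$. It follows that $\operatorname{diam}\theta\ge\pi/(2A)\ge2\pi/n^2$. ∎

**Proof of Corollary 2.** Embed $\mathbb T$ in the plane. The closed loop has a compact state space and satisfies the hybrid basic conditions. Suppose that $\mathcal A$ is a uniformly globally asymptotically stable set as in the statement. Let $3\varepsilon>0$ be its distance from $\{\theta_1-\theta_2=\pi\}$.

By [6, Thm. 6.30 and Lemma 7.20], the nominal $\mathcal{KL}$ bound on the distance to $\mathcal A$ holds, up to an additive $\varepsilon$, for all solutions of a sufficiently small perturbation of the hybrid data. All these solutions are therefore within $2\varepsilon$ of $\mathcal A$ from some common ordinary time $T$ on.

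Now allow measurement errors of size at most $\eta$. The graphs of the resulting flow and jump maps, restricted to the flow and jump sets, are compact. They decrease to the nominal graphs as $\eta\downarrow0$. For small $\eta$, every $\eta$-solution is thus a solution of that perturbed system.

For each edge, each state and each constant input, select a solution defined for all ordinary times. Concatenating these selections defines a causal response to every piecewise constant input, and these are the only inputs used in Theorem 2. The proof of Theorem 1(i) then gives an $\eta$-solution with $\theta_1(T)-\theta_2(T)=\pi$, a contradiction. ∎
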